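\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper, total={6.25in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Mp}{\mathfrak{M}_p}
\newcommand{\MZ}{\mathfrak{M}_{\mathcal{Z}}}
\newcommand{\CLB}{\mathcal{C}_{\mathrm{LB}}}
\newcommand{\CS}{\mathcal{C}_{\mathrm{S}}}
\newcommand{\CF}{\mathcal{C}_{\mathrm{full}}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\rad}{\mathrm{rad}}
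\newcommand{\KL}{\mathrm{KL}}
\newcommand{\xh}{\widehat{x}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Finite-Confidence Lower Bounds for Online\\ PAC Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Al-Marjani, Tirinzoni and Kaufmann proved that identifying an $\eps$-optimal policy in an episodic tabular Markov Decision Process (MDP) takes at least $\CLB\log(1/\delta)$ episodes, for an explicit instance-dependent quantity $\CLB$. Their bound holds in the limit $\delta\to0$, requires the returned policy to be deterministic, and measures only the cost of learning the rewards. We address all three restrictions. For every MDP, every $\eps$ and every $\delta$, we prove a lower bound of $(1/4-o(1))\,\CLB\log(1/\delta)$, where the $o(1)$ term is an explicit function of $\delta$ alone and the returned policy may be stochastic. The constant $1/4$ is optimal, even for algorithms that return a deterministic policy and do not know the transitions. In particular, the asymptotic bound does not hold uniformly over MDPs. We also give a finite-confidence bound that accounts for unknown transitions, and we recover the asymptotic constant with an explicit remainder.
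\end{abstract}

\section{Introduction}

In online PAC reinforcement learning \citep{Fiechter94}, an agent plays episodes in an unknown MDP until it can name a policy that is $\eps$-optimal with probability at least $1-\delta$. The worst-case number of episodes needed for this task is known up to logarithmic factors \citep{Domingues21,Menard21}. Many MDPs are much easier than the worst case, and several algorithms have guarantees that adapt to the gaps and visitation probabilities of the instance \citep{WSJ22,WJ22,ATK23b,Narang24}.

The benchmark for these guarantees is Theorem~1 of \citet{ATK23}. It states that, with Gaussian rewards, the number of episodes $\tau$ of any PAC algorithm returning a deterministic policy satisfies
\begin{equation}\label{eq:source}
\liminf_{\delta\to0}\frac{\bE_\cM[\tau]}{\log(1/\delta)}\ \ge\ \CLB(\cM,\eps),
\end{equation}
where $\CLB$ is the value of a design problem recalled in Section~\ref{sec:prelim}. This statement gives no information at a fixed risk $\delta$. Its proof takes a union bound over all $\eps$-optimal policies, of which there can be $A^{SH}$ in an MDP with $S$ states, $A$ actions and horizon $H$.

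The difficulty comes from the presence of several correct answers. The general bandit lower bounds for that situation are asymptotic as well \citep{DK19,GK21,Poiani26}. Instance-dependent bounds at a fixed risk are known for exact identification of a unique optimum \citep{ATK23,KJ26}. For $\eps>0$, they are known in unstructured bandits \citep{KCG16} and deterministic MDPs \citep{Tirinzoni22}, without sharp constants. This leads to the following question:
\begin{center}
\emph{How much of the rate $\CLB\log(1/\delta)$ must be paid on every MDP at a given risk $\delta$?}
\end{center}

\paragraph{Contributions}
The answer is one quarter. Theorem~\ref{thm:main} proves a lower bound with this leading constant for all $\eps$ and $\delta$. Its remainder does not depend on the MDP or its size, and it allows stochastic outputs. Theorem~\ref{thm:tight} shows that the constant cannot be improved, even for deterministic outputs. Theorem~\ref{thm:transitions} replaces $\CLB$ by a larger complexity in which the transitions also vary, at the price of a factor that depends only on the span of the optimal value function. Finally, Theorem~\ref{thm:exact} gives a non-asymptotic inequality that implies \eqref{eq:source}, together with its counterpart for stochastic outputs. When transitions are known, the leading constants of Theorem~\ref{thm:exact} are attained on every instance (Proposition~\ref{prop:attain}).

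\section{Preliminaries}\label{sec:prelim}

An MDP $\cM=(p,r)$ has $S$ states, $A\ge2$ actions, horizon $H$ and a fixed initial state $s_1$. A visit to the triplet $z=(h,s,a)$ produces a next state with law $p(z)$ and an independent reward with law $\mathcal N(r(z),1)$. We let $\cZ$ be the set of triplets that some policy visits with positive probability. Reward and visitation vectors are indexed by $\cZ$. Throughout,
\[L:=\log(1/\delta).\]

\subsection{State-action distributions and policy gaps}

Let $p^\pi(z)$ be the probability that policy $\pi$ visits $z$ in an episode. As $\pi$ ranges over stochastic Markov policies, these vectors form a polytope $\Omega$. It is the convex hull of the vectors $p^\pi$ with $\pi$ in the set $\Pi^D$ of deterministic policies. The value of $\pi$ is $\ip{r}{p^\pi}$.

We write $Q^\star_h$ and $V^\star_h$ for the optimal value functions, fix a deterministic policy $\pi^\star$ that is greedy for $Q^\star$, and set $x^\star:=p^{\pi^\star}$. The gap of $x\in\Omega$ is $\Delta(x):=\ip{r}{x^\star-x}$, and $\Pi^\eps:=\{\pi\in\Pi^D:\Delta(p^\pi)\le\eps\}$. For a nonnegative vector $\rho$, we let $\|u\|_\rho^2:=\sum_z\rho(z)u(z)^2$.

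\subsection{Learning problem}

In episode $t$, the learner plays a Markov policy $\pi^t$ chosen from its past observations and internal randomness, which generate a filtration $(\cF_t)$. At a stopping time $\tau$ it returns a Markov policy $\widehat\pi$, which may be stochastic. We write $\xh:=p^{\widehat\pi}$, and we say that the output is \emph{wrong} in an MDP if it is not $\eps$-optimal there.

\begin{definition}
Let $\eps\ge0$ and $\delta\in(0,1)$. An algorithm is $(\eps,\delta)$-PAC on a class of MDPs if, in each MDP of the class, it stops and returns an $\eps$-optimal policy with probability at least $1-\delta$.
\end{definition}

We use two classes. The class $\Mp:=\{(p,r'):r'\in\bR^\cZ\}$ describes known transitions. The larger class $\MZ$ contains all MDPs whose set of reachable triplets is $\cZ$, and describes unknown transitions. A lower bound for $\Mp$ applies to every larger class, including the class of all Gaussian MDPs for which \eqref{eq:source} was stated.\footnote{Some restriction is needed for PAC algorithms to exist when $S,H\ge2$ and $\delta<1/3$. Take an MDP $\cM$ with zero mean rewards in which a state $s'$ is unreachable at stage~2. Modify it so that $s'$ is reached with probability $1/j$ and one of two fixed actions has mean $j^2$ there. For large $j$, every policy is wrong in one of the two resulting MDPs. Letting $j\to\infty$ gives $\bP_\cM(\tau\le t)\le2\delta$ for all $t$, so that $1-\delta\le2\delta$. The alternatives used to prove \eqref{eq:source} all lie in $\Mp$.}

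\subsection{Characteristic times}

For $x,\rho\in\Omega$, define
\begin{gather*}
\Alt(x):=\big\{u\in\bR^\cZ:\ \exists q\in\Omega,\ \ip{r+u}{q-x}>\eps\big\},\\
\rad(x,\rho):=\inf_{u\in\Alt(x)}\|u\|_\rho,\qquad T(x):=\frac{2}{\sup_{\rho\in\Omega}\rad(x,\rho)^2}.
\end{gather*}
Thus $\Alt(x)$ is the set of reward perturbations that make $x$ wrong. We add a subscript when the precision differs from $\eps$. If $\Delta(x)>\eps$, then $T(x)=\infty$. Otherwise, the Cauchy--Schwarz inequality gives, as in Lemma~6 of \citet{ATK23},
\[
T(x)=2\inf_{\rho\in\Omega}\max_{\pi\in\Pi^D}\sum_{z}\frac{\big(p^\pi(z)-x(z)\big)^2}{\rho(z)\big(\Delta(p^\pi)-\Delta(x)+\eps\big)^2},
\]
with the convention $0/0=0$. The complexity in \eqref{eq:source} and its analogue for stochastic outputs are
\[
\CLB(\cM,\eps):=\min_{\pi\in\Pi^\eps}T(p^\pi),\qquad \CS(\cM,\eps):=\inf_{x\in\Omega}T(x).
\]
We usually omit their arguments. By these definitions and Lemma~\ref{lem:geometry} in the appendix,
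\begin{equation}\label{eq:sandwich}
\CS\le\CLB\le T(x^\star)\le4\,\CS .
\end{equation}

\section{Lower Bounds}

Unless stated otherwise, $\bP$ and $\bE$ refer to the MDP $\cM$.

\subsection{Finite-$\delta$ bound for approximate identification}

\begin{theorem}\label{thm:main}
For any $\cM=(p,r)$, $\eps\ge0$ and $\delta\in(0,1/4)$, every algorithm that is $(\eps,\delta)$-PAC on $\Mp$ satisfies
\[
\bE[\tau]\ \ge\ \frac{T(x^\star)}{4}\,\ell(\delta)\ \ge\ \frac{\CLB(\cM,\eps)}{4}\,\ell(\delta),
\]
where
\[
\ell(\delta):=\max\Big\{\frac12\log\frac1{4\delta},\ \ L-\log(1+L)-4\Big\}.
\]
\end{theorem}

The proof never enumerates the possible outputs. It takes one alternative to the optimal policy and moves along it in both directions. Comparing an intermediate model with two incompatible ones is a classical idea \citep{Hoeffding60}, and opposite parameters are used by \citet{Maiti26} in linear bandits. That idea yields the first term of $\ell(\delta)$, which loses a factor of two. To obtain the sharp constant, we let the size of the perturbation depend on the output.

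In the proofs of all lower bounds we may assume $\bE[\tau]<\infty$. Let $N(z)$ count the visits to $z$ before stopping, and let $n:=\bE[N]$. Since $n=\bE[\sum_{t\le\tau}p^{\pi^t}]$, we have
\begin{equation}\label{eq:flow}
n=\bE[\tau]\,\rho\quad\text{for some }\rho\in\Omega .
\end{equation}
Let $z_h^t$ and $R_h^t$ be the triplet and the reward at stage $h$ of episode $t$, and set
\[W_u:=\sum_{t\le\tau}\sum_{h\le H}u(z_h^t)\big(R_h^t-r(z_h^t)\big).\]
Wald's identities give $\bE[W_u]=0$ and $\bE[W_u^2]=\|u\|_n^2$. The log-likelihood ratio of $\cM$ against $(p,r+u)$ at time $\tau$ is $\frac12\|u\|_N^2-W_u$. We use the following standard change of measure \citep[see, e.g.,][]{KCG16}.

\begin{lemma}\label{lem:com}
Suppose that the algorithm errs with probability at most $\delta$ in $\cM'$, and that the log-likelihood ratio $\Lambda$ of $\cM$ against $\cM'$ at time $\tau$ is integrable. Let $E\in\cF_\tau$ be an event of probability $\alpha>0$ on which the output is wrong in $\cM'$. Then $\bE[\Lambda\mid E]\ge\log(\alpha/\delta)$. If $\alpha\ge1/2$, then also $\bE[\Lambda]\ge\frac12\log\frac1{4\delta}$.
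\end{lemma}

\begin{proof}
By Jensen's inequality, $\delta\ge\bP_{\cM'}(E)\ge\bE[\mathbf 1_Ee^{-\Lambda}]\ge\alpha e^{-\bE[\Lambda\mid E]}$. The same computation applies to $E^c$ with $1$ in place of $\delta$. Hence $\bE[\Lambda]\ge\alpha\log(\alpha/\delta)+(1-\alpha)\log(1-\alpha)\ge\alpha L-\log2$.
\end{proof}

The next lemma says that a policy can gain robustness in one direction only by losing it in the opposite direction.

\begin{lemma}\label{lem:flip}
For each $u\in\Alt(x^\star)$, there are continuous functions $X_+,X_-:\Omega\to[0,2]$ with $X_++X_-=2$ such that $\pm2tu\in\Alt(x)$ whenever $tX_\pm(x)\ge1$.
\end{lemma}

\begin{proof}
Choose $q\in\Omega$ with $D:=\ip{u}{q-x^\star}>\eps+\Delta(q)$. The functions
\[X_+(x):=2\ip{u}{q-x}/D,\qquad X_-(x):=2\ip{u}{x-x^\star}/D\]
sum to $2$. For $t>0$,
\begin{align*}
\ip{r+2tu}{q-x}&=\Delta(x)-\Delta(q)+tDX_+(x),\\
\ip{r-2tu}{x^\star-x}&=\Delta(x)+tDX_-(x).
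\end{align*}
The first quantity exceeds $\eps$ if $tX_+(x)\ge1$, and the second does if $tX_-(x)\ge1$. Clipping both functions to $[0,2]$ preserves their sum and these implications.
\end{proof}

\begin{lemma}\label{lem:scale}
Let the algorithm be $(\eps,\delta)$-PAC on $\Mp$, and let $w\in\bR^\cZ$. Let $X\in[0,2]$ be $\cF_\tau$-measurable with $\bE[X]\ge1$, and suppose that $tw\in\Alt(\xh)$ whenever $tX\ge1$. Then $\frac12\|w\|_n^2\ge L-\log(1+L)-4$.
\end{lemma}

\begin{proof}
The right-hand side is negative for $L\le5$, so assume $L>5$. Let $m:=\lceil2L\rceil$ and $Y:=\lfloor mX\rfloor/m$. For $1\le j\le2m$, let $y_j:=j/m$ and $\alpha_j:=\bP(Y=y_j)$. Write $\mu:=\bE[Y]$, $\sigma^2:=\mathrm{Var}(Y)$ and $v:=\|w\|_n^2$. Since $\mu\ge1-1/m$, we have $\mu^2\ge1-1/L\ge4/5$.

On $\{Y=y_j\}$, the output is wrong in $(p,r+w/y_j)$. Apply Lemma~\ref{lem:com} to this event, multiply by $\alpha_jy_j^2$, and sum over the indices with $\alpha_j>0$. This gives
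\[
\frac v2-\bE[YW_w]\ \ge\ \sum_j\alpha_jy_j^2\Big(L-\log\frac1{\alpha_j}\Big)\ \ge\ \bE[Y^2]\Big(L-\log\frac{\sum_jy_j^2}{\bE[Y^2]}\Big),
\]
where the last step is Jensen's inequality with weights $\alpha_jy_j^2/\bE[Y^2]$. Moreover,
\[\sum_jy_j^2\le\frac{(2m+1)(4m+1)}{3m}\le3m\le6(1+L).\]
The last bracket is therefore at least $\lambda:=L-\log(7.5(1+L))$, and $1\le\lambda\le L$.

Since $W_w$ is centered, $\bE[YW_w]\ge-\sigma\sqrt v$. Hence
\[
\frac v2\ \ge\ \lambda\mu^2+\lambda\sigma^2-\sigma\sqrt v\ \ge\ \lambda\mu^2-\frac{v}{4\lambda}.
\]
Rearranging yields
\[\frac v2\ge\frac{2\lambda^2\mu^2}{2\lambda+1}\ge\Big(1-\frac1L\Big)\Big(\lambda-\frac12\Big)\ge\lambda-\frac32 .\]
The claim follows because $\log7.5+3/2<4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $u\in\Alt(x^\star)$ and take $X_\pm$ from Lemma~\ref{lem:flip}. One of the two events $\{X_\pm(\xh)\ge1\}$ has probability at least $1/2$, so Lemma~\ref{lem:com} gives $2\|u\|_n^2\ge\frac12\log\frac1{4\delta}$. One of the two variables $X_\pm(\xh)$ has mean at least $1$, so Lemma~\ref{lem:scale} with $w=\pm2u$ gives $2\|u\|_n^2\ge L-\log(1+L)-4$. Taking the infimum over $u$ and using \eqref{eq:flow},
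\[\ell(\delta)\le2\,\bE[\tau]\,\rad(x^\star,\rho)^2\le4\,\bE[\tau]/T(x^\star).\qedhere\]
\end{proof}

\subsection{Accounting for unknown transitions}

The quantity $\CLB$ ignores the cost of learning $p$. \citet{Narang24} showed that this cost can dominate, on an example with a restricted set of policies. Letting the alternatives range over $\MZ$ leads to
\[
\CF(\cM,\eps):=\min_{\pi\in\Pi^\eps}\Bigg(\sup_{\rho\in\Omega}\ \inf_{\substack{(p',r')\in\MZ:\\ \pi\text{ wrong in }(p',r')}}\ \sum_z\rho(z)\Big[\frac{(r'(z)-r(z))^2}{2}+\KL\big(p(z),p'(z)\big)\Big]\Bigg)^{-1}.
\]
This is the analogue, for general $\eps$, of the complexity that \citet{KJ26} study for exact identification. Clearly $\CF\ge\CLB$. Let
\[B:=\max_h\max_{s,s'}\big(V_h^\star(s)-V_h^\star(s')\big),\]
where $s$ and $s'$ range over the states reachable at stage $h$. When the mean rewards lie in $[0,1]$, we have $B\le H-1$.

\begin{theorem}\label{thm:transitions}
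For any $\cM$, $\eps\ge0$ and $\delta\in(0,1/4)$, every algorithm that is $(\eps,\delta)$-PAC on $\MZ$ satisfies
\[
\bE[\tau]\ \ge\ \frac{\CF(\cM,\eps)}{(2+3B/2)^2}\,\max\Big\{\frac12\log\frac1{4\delta},\ \ L-\sqrt{2L}-1\Big\}.
\]
\end{theorem}

Values are not linear in the transitions, and a change of kernel cannot always be reversed in sign. The proof, given in Appendix~\ref{app:transitions}, therefore keeps the alternative kernel and converts its effect into a reward perturbation. The same appendix establishes the next proposition. It shows that Theorem~\ref{thm:transitions} can be arbitrarily stronger than Theorem~\ref{thm:main}, and that its dependence on $B$ has the right order.

\begin{proposition}\label{prop:examples}
\emph{(i)} For each $\eps\in(0,1/2]$, there is an MDP with $B=0$, $\CLB\le16$ and $\CF\ge\eps^{-4/3}/4$.

\emph{(ii)} For each $B\ge1$, there are an MDP with span $B$, a precision $\eps$ with $\CF\ge1$, and algorithms with stochastic outputs that are $(\eps,\delta)$-PAC on $\MZ$ and satisfy $\limsup_{\delta\to0}\bE[\tau]/L=O(B^{-2})$.
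\end{proposition}

\subsection{Recovering the asymptotic constants}

We now quantify how small $\delta$ must be for the constant $1$ to appear. Following \citet{ATK23b}, let
\[\varphi:=\min_{\rho\in\Omega}\max_{z\in\cZ}\frac1{\rho(z)}\]
be the number of episodes needed to visit each triplet once in expectation. It depends only on $p$. We denote a minimizer by $\rho^{\mathrm{cov}}$.

\begin{theorem}\label{thm:exact}
Let the algorithm be $(\eps,\delta)$-PAC on $\Mp$.
\begin{enumerate}
\item[(i)] If its output is deterministic and $\CLB<\infty$, then
\[\sqrt{\bE[\tau]}\ \ge\ \sqrt{\CLB\,L}-\big(\sqrt{\CLB}+\sqrt\varphi\big)\sqrt{\log(|\Pi^\eps|+1)}.\]
\item[(ii)] If $\eps>0$, then for any type of output,
\[\sqrt{\bE[\tau]}\ \ge\ \sqrt{\CS\,L}-\big(7\sqrt{\CS}+\sqrt\varphi\big)\sqrt{\log(L+2)}.\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:exact}. Part (i) implies \eqref{eq:source}, the case $\CLB=\infty$ being covered by Theorem~\ref{thm:main}. For bandit problems with infinitely many answers, \citet{Poiani26} prove an asymptotic bound of the same type as (ii). Here the remainder is explicit and involves no covering number of the answer set $\Omega$.

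\subsection{Interpreting the factor $1/4$}

Consider a two-armed bandit with equal means. To return one of the arms, a learner must rule out that the other is better by $\eps$. To return the uniform policy, it only has to rule out a difference of $2\eps$. Accordingly, $\CLB=8/\eps^2$ and $\CS=2/\eps^2$. This is an instance of the fact, stressed by \citet{JD22}, that some correct answers are cheaper to certify than others. By \eqref{eq:sandwich}, no answer saves more than a factor of four over the optimal policy.

In high dimension, a deterministic output can achieve the same saving by following the noise in the data. The mechanism is the following lemma.

\begin{lemma}\label{lem:sphere}
Let $\theta\in\bR^k$, $Y\sim\mathcal N(\theta,I_k)$ and $\eta\ge0$. With probability at least $1-e^{-k/2}$, every unit vector $a$ with $\|Y-\sqrt k\,a\|_2\le\eta\sqrt k$ satisfies
\[\|\theta\|_2-\ip{\theta}{a}\le(1+\eta/2)^2\sqrt k .\]
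\end{lemma}

\begin{proof}
Write $\theta=t\sqrt k\,\omega$ with $t\ge0$ and $\omega$ a unit vector. With probability at least $1-e^{-k/2}$, we have $\ip{\omega}{Y}\ge(t-1)\sqrt k$. On this event $\ip{\omega}{a}\ge t-1-\eta$, so
\[\|\theta\|_2-\ip{\theta}{a}\le t(2+\eta-t)\sqrt k\le(1+\eta/2)^2\sqrt k.\qedhere\]
\end{proof}

Think of unit vectors as deterministic policies and of the origin as their mixture, and take $k\approx2L$. Parameters of norm up to about $\sqrt k$ cannot be excluded at risk $\delta$. Against them, a fixed unit vector can lose $2\sqrt k$, while the origin loses only $\sqrt k$. The lemma says that the direction of $Y$ does as well as the origin whenever $\|Y\|_2\approx\sqrt k$. This is the typical situation when $\theta=0$.

\section{Matching upper bounds}

\subsection{Comparison with existing upper bounds}

For $\delta\le1/16$ we have $\ell(\delta)\ge L/4$, so Theorem~\ref{thm:main} gives $T(x^\star)L\le16\,\bE[\tau]$. This yields comparisons at a fixed risk with the complexity measures of existing algorithms. These algorithms are analyzed for bounded rewards, so the comparisons concern their complexity measures only.

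\paragraph{PEDEL}
Let $\mathcal C_{\mathrm{PEDEL}}$ be the complexity measure of \citet{WJ22}, and let $\Delta_{\min}$ be the smallest gap of a deterministic policy other than $\pi^\star$. Proposition~1 of \citet{ATK23} states that $\mathcal C_{\mathrm{PEDEL}}\le8H^5\CLB+4H^6/(\eps\vee\Delta_{\min})^2$. Hence, for every PAC algorithm and every $\delta\le1/16$,
\[\mathcal C_{\mathrm{PEDEL}}\,L\le128H^5\,\bE[\tau]+\frac{4H^6L}{(\eps\vee\Delta_{\min})^2}.\]

\paragraph{Policy differences}
The design term in the upper bound of \citet{Narang24}, for the class $\Pi^D$, is at most
\[
\sum_{h=1}^H\inf_{\rho\in\Omega}\max_{\pi\in\Pi^D}\sum_{s,a}\frac{\big(p^\pi(h,s,a)-x^\star(h,s,a)\big)^2}{\rho(h,s,a)\,(\eps\vee\Delta(p^\pi))^2}\ \le\ 2H\,T(x^\star).
\]
They quote a finite-$\delta$ lower bound for this term when $\eps=0$. Theorem~\ref{thm:main} shows that its product with $L$ is at most $32H\,\bE[\tau]$ for every $\eps$ and every $\delta\le1/16$.

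\subsection{The constant $1/4$ is optimal}

\begin{theorem}\label{thm:tight}
For every $\gamma>0$, there are integers $A,H$ and constants $c,\delta_0>0$ with the following property. For each $\delta\le\delta_0$, there is an MDP $\cM$ with $A$ actions, horizon $H$, at most $cL$ states and $B=0$ such that, for all sufficiently small $\eps>0$, some algorithm with deterministic outputs is $(\eps,\delta)$-PAC on $\MZ$ and satisfies
\[\bE_\cM[\tau]\le\Big(\frac14+\gamma\Big)\,\CLB(\cM,\eps)\,L .\]
\end{theorem}

The proof, in Appendix~\ref{app:tight}, embeds Lemma~\ref{lem:sphere} in a tabular MDP. The algorithm is designed to stop quickly on $\cM$, but it is correct on the whole class. Together with Theorem~\ref{thm:main}, this answers the question of the introduction.

\begin{corollary}
We have
\[\lim_{\delta\to0}\ \inf\ \frac{\bE_\cM[\tau]}{\CLB(\cM,\eps)\log(1/\delta)}=\frac14,\]
where the infimum is over all MDPs, all $\eps>0$ and all $(\eps,\delta)$-PAC algorithms. The limit is the same for the classes $\Mp$ and $\MZ$, and for deterministic and stochastic outputs.
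\end{corollary}

Theorem~\ref{thm:tight} also locates the start of the asymptotic regime. When $\varphi=O(\CLB)$, Theorem~\ref{thm:exact}(i) gives the constant $1-o(1)$ as soon as $L/(SH\log A)\to\infty$. In the construction, $\varphi\le\CLB$ for small $\eps$, and $L$ is of order $SH\log A$. The condition on $L$ therefore cannot be weakened to $L=\Omega(SH\log A)$.

For a fixed MDP with known transitions, both constants of Theorem~\ref{thm:exact} are attained. The argument is a routine two-stage design, given in Appendix~\ref{app:attain}.

\begin{proposition}\label{prop:attain}
Fix $p$ and $\eps>0$. There are algorithms that are $(\eps,\delta)$-PAC on $\Mp$ and satisfy $\lim_{\delta\to0}\bE_\cM[\tau]/L=\CS(\cM,\eps)$ for all $\cM\in\Mp$. The same holds for deterministic outputs, with $\CLB$ in place of $\CS$.
\end{proposition}

\section{Conclusion and perspective}

The complexity $\CLB$ bounds the cost of PAC reinforcement learning from below at every risk $\delta<1/4$, and the best leading constant that holds uniformly over MDPs is $1/4$. Our results do not describe the terms of lower order in $\log(1/\delta)$, which may dominate at moderate risk. They also do not address the computational question raised by \citet{ATK23}. Finally, the example in Proposition~\ref{prop:examples}(ii) relies on a stochastic output, which leaves the following question open:
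\begin{center}
\emph{For deterministic outputs, does Theorem~\ref{thm:transitions} hold with a constant independent of $B$?}
\end{center}

\newpage
\appendix

\section{Proofs of Theorem~\ref{thm:transitions} and Proposition~\ref{prop:examples}}\label{app:transitions}

\subsection{Proof of Theorem~\ref{thm:transitions}}

Let $\cM'=(p',r+u)\in\MZ$ be an MDP in which $\pi^\star$ is wrong, and write $K(z):=\KL(p(z),p'(z))$. Since $\pi^\star\in\Pi^\eps$, by \eqref{eq:flow} it suffices to prove that
\begin{equation}\label{eq:goal}
\Big(2+\frac{3B}2\Big)^2\sum_zn(z)\Big[\frac{u(z)^2}2+K(z)\Big]\ \ge\ \max\Big\{\frac12\log\frac1{4\delta},\ L-\sqrt{2L}-1\Big\}.
\end{equation}
We may assume that the sum is finite.

\paragraph{An MDP with kernel $p'$ in which $\pi^\star$ is optimal}
We use a correction in the spirit of reward shaping \citep{Ng99}. For $z=(h,s,a)$, let
\[v(z):=\ip{p'(z)-p(z)}{V^\star_{h+1}},\qquad V^\star_{H+1}:=0.\]
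Both $p(z)$ and $p'(z)$ are supported on reachable states, so Pinsker's inequality gives $|v(z)|\le B\sqrt{K(z)/2}$. Let $\cM^\circ:=(p',r-v)$. For all $z\in\cZ$,
\[r(z)-v(z)+\ip{p'(z)}{V_{h+1}^\star}=r(z)+\ip{p(z)}{V^\star_{h+1}}=Q_h^\star(s,a).\]
Thus $Q^\star$ solves the Bellman optimality equations of $\cM^\circ$, and $\pi^\star$ is optimal in $\cM^\circ$.

\paragraph{Two incompatible alternatives}
The MDP $\cM'$ is obtained by adding $w:=u+v$ to the rewards of $\cM^\circ$. By Lemma~\ref{lem:flip}, applied in $\cM^\circ$ with $t=1$, every policy is wrong in at least one of
\[\cM_\pm:=(p',\,r-v\pm2w)\in\MZ .\]
Hence $\{\tau<\infty\}$ splits into two events $E_+,E_-\in\cF_\tau$ such that the output is wrong in $\cM_\pm$ on $E_\pm$.

\paragraph{Change of measure}
Let $\Lambda_0$ be the log-likelihood ratio of the observed transitions under $p$ against $p'$. Its mean is $\sum_zn(z)K(z)$. The log-likelihood ratios of $\cM$ against $\cM_\pm$ are
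\[\Lambda_\pm=\Lambda_0+\tfrac12\|-v\pm2w\|_N^2+W_v\mp2W_w .\]
The vector $g:=2|u|+3|v|$ dominates $|-v\pm2w|$ and $2|w|$ coordinatewise. Set $J:=\sum_zn(z)[K(z)+g(z)^2/2]$. Then
\[\bE[\Lambda_\pm]\le J,\qquad\bE[\max(\Lambda_+,\Lambda_-)]\le J+2\,\bE|W_w|\le J+\sqrt{2J}.\]
One of the events $E_\pm$ has probability at least $1/2$, so Lemma~\ref{lem:com} gives $J\ge\frac12\log\frac1{4\delta}$. Applying the same lemma to both events gives
\[J+\sqrt{2J}\ \ge\ \sum_\pm\bP(E_\pm)\log\frac{\bP(E_\pm)}{\delta}\ \ge\ L-\log2 .\]
Whether $J\ge L$ or $J<L$, it follows that $J\ge L-\sqrt{2L}-1$.

Finally, fix $z$ and let $a:=|u(z)|/\sqrt2$ and $b:=\sqrt{K(z)}$. By the triangle inequality in $\bR^2$,
\[\sqrt{K(z)+g(z)^2/2}\le\sqrt{b^2+(2a+3Bb/2)^2}\le(2+3B/2)\sqrt{a^2+b^2}.\]
So $J$ is at most the left-hand side of \eqref{eq:goal}. \qed

\subsection{Proof of Proposition~\ref{prop:examples}}

Both examples have $H=A=2$ and two states $s',s''$ at stage~2.

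(i) Both initial actions lead to $s'$ with probability $\eps^2$. The mean rewards of the two actions are $(1,0)$ in $s_1$ and $s''$, and $(1,1)$ in $s'$. Then $B=0$.

Evaluate the formula for $T(x^\star)$ at the distribution of the uniform policy. A policy that differs from $\pi^\star$ only in $s'$ contributes $2\cdot4\eps^2/\eps^2=8$. A policy that differs in $s_1$ or $s''$ has $\Delta+\eps\ge1$ and contributes at most $16$. Hence $\CLB\le16$.

Now take any deterministic $\pi$. Raise the probability of $s'$ to $\eps^{4/3}$, and raise by $2\eps^{-1/3}$ the reward of the action that $\pi$ does not play in $s'$. The gap of $\pi$ becomes at least $2\eps$. For any $\rho\in\Omega$, the cost of this alternative is at most
\[-\log(1-\eps^{4/3})+\eps^2\cdot2\eps^{-2/3}\le4\eps^{4/3}.\]

(ii) Both initial actions lead to $s'$ with probability $1/2$. The mean rewards are $B$ in $s'$ and $0$ elsewhere, and $\eps=3B/4$. A deterministic policy becomes wrong if the probability of $s'$ is set to $0.1$ after its initial action and to $0.9$ after the other one. This costs $\log(5/3)<1$, so $\CF\ge1$.

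The algorithm plays uniformly until all mean rewards are estimated to within $B/32$ with probability $1-\delta/2$. On $\cM$, this takes $O(1+L/B^2)$ episodes in expectation. If all estimates are within $B/32$ of $r$, it returns the uniform policy. When the estimates are accurate, the true means are then within $B/16$ of $r$, and the gap of this policy is at most $B/2+4\cdot B/16=\eps$, whatever the transitions.

Otherwise, the algorithm runs the routine \textsc{Fallback} of Appendix~\ref{app:tools}. On $\cM$, this happens with probability at most $\delta/2$ and costs $O_B(L)$ episodes in expectation. Its contribution vanishes as $\delta\to0$. \qed

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

\subsection{Comparing characteristic times}

\begin{lemma}\label{lem:geometry}
We have $T(x^\star)\le4\,\CS(\cM,\eps)$. For all $\eta>0$, we also have $\CS(\cM,\eps)\le(1+2\eta)^2\,\CS(\cM,(1+\eta)\eps)$.
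\end{lemma}

\begin{proof}
Suppose that $R:=\rad_{\eps'}(x,\rho)>0$, so that $s:=\eps'-\Delta(x)\ge0$. For all $u$ with $\|u\|_\rho<R$ and all $q\in\Omega$, we have $\ip{u}{q-x}\le\Delta(q)+s$. Applying this to $-u$ and $x^\star$ gives $\ip{u}{x-x^\star}\le s$. Hence, for $\theta\in[0,1]$, the point $x_\theta:=\theta x+(1-\theta)x^\star$ satisfies
\[\ip{u}{q-x_\theta}\le\Delta(q)+(2-\theta)s .\]

First take $\eps'=\eps$ and $\theta=0$. Then $\ip{u/2}{q-x^\star}\le\Delta(q)+\eps$, so $\rad(x^\star,\rho)\ge R/2$.

Next take $\eps'=(1+\eta)\eps$ and $\theta=1/(1+\eta)$. Multiply the display by $\theta/(2-\theta)=1/(1+2\eta)$, and note that $\theta s=\eps-\Delta(x_\theta)$. This gives $\rad(x_\theta,\rho)\ge R/(1+2\eta)$.

Both claims follow by optimizing over $x$ and $\rho$.
\end{proof}

\subsection{A conditional change of measure}

Conditioning on the output biases both the rewards and the transitions. The next lemma controls the two effects.

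\begin{lemma}\label{lem:conditional}
Let $E\in\cF_\tau$ have positive probability. Set $\iota_E:=\log(1/\bP(E))$ and $\Gamma_E:=\sqrt{\bE[\tau\mid E]}+\sqrt{\varphi\,\iota_E}$.
\begin{enumerate}
\item[(a)] If $u\in\Alt(\xh)$ on $E$, then $\sqrt{\bE[\|u\|_N^2\mid E]/2}\ge\sqrt L-\sqrt{\iota_E}$.
\item[(b)] There is $\rho_E\in\Omega$ such that $\sqrt{\bE[\|u\|_N^2\mid E]}\le\Gamma_E\|u\|_{\rho_E}$ for all $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Jensen's inequality, $\bE[e^Y]\le1$ implies $\bE[Y\mid E]\le\iota_E$. Let $v:=\bE[\|u\|_N^2\mid E]$.

(a) For $\lambda>0$, we have $\bE[\exp(-\lambda W_u-\lambda^2\|u\|_N^2/2)]\le1$. Optimizing over $\lambda$ gives $\bE[-W_u\mid E]\le\sqrt{2v\iota_E}$. By Lemma~\ref{lem:com}, $v/2+\sqrt{2v\iota_E}\ge L-\iota_E$. This is the inequality $(\sqrt{v/2}+\sqrt{\iota_E})^2\ge L$.

(b) Let $\bar N:=\sum_{t\le\tau}p^{\pi^t}$. Then $\bE[\bar N\mid E]=\bE[\tau\mid E]\,\rho'$ for some $\rho'\in\Omega$. Fix $u\ne0$. The increment of $\|u\|_N^2$ in one episode lies in $[0,b]$, where $b:=\|u\|_2^2$. Its conditional mean is the increment of $\|u\|_{\bar N}^2$. For $0\le y\le\theta<1$, we have $e^y\le1+y/(1-\theta)$. Therefore
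\[\exp\Big(\frac\theta b\Big[\|u\|_N^2-\frac{\|u\|_{\bar N}^2}{1-\theta}\Big]\Big)\]
is a nonnegative supermartingale, started at $1$ and evaluated at $\tau$. It follows that
\[v\le\frac{\bE[\tau\mid E]\,\|u\|_{\rho'}^2}{1-\theta}+\frac{b\,\iota_E}{\theta}.\]
Optimizing over $\theta\in(0,1)$ and using $b\le\varphi\|u\|_{\rho^{\mathrm{cov}}}^2$,
\[\sqrt v\le\sqrt{\bE[\tau\mid E]}\,\|u\|_{\rho'}+\sqrt{\varphi\,\iota_E}\,\|u\|_{\rho^{\mathrm{cov}}}.\]
If $\Gamma_E=0$, there is nothing more to prove. Otherwise, let $\rho_E$ be the mixture of $\rho'$ and $\rho^{\mathrm{cov}}$ with weights proportional to the two coefficients. Concavity of the square root gives the claim.
\end{proof}

Suppose now that a partition into at most $K$ events satisfies, for some constants $C$ and $c$,
\begin{equation}\label{eq:cell}
\Gamma_E\ge\sqrt C\,\big(\sqrt L-\sqrt{\iota_E}-c\big)\quad\text{for each cell $E$ of positive probability.}
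\end{equation}
Average over the cells. By Jensen's inequality and the entropy bound $\sum_E\bP(E)\iota_E\le\log K$,
\begin{equation}\label{eq:average}
\sqrt{\bE[\tau]}+\sqrt{\varphi\log K}\ge\sqrt C\,\big(\sqrt L-\sqrt{\log K}-c\big).
\end{equation}
The cell $\{\Delta(\xh)>\eps\}$ satisfies \eqref{eq:cell} for every $c\ge0$, because $\iota_E\ge L$ for this cell.

\subsection{Deterministic outputs}

Take as remaining cells the events $E=\{\widehat\pi=\pi\}$, for $\pi\in\Pi^\eps$. Lemma~\ref{lem:conditional}, applied to every $u\in\Alt(p^\pi)$, gives
\[\Gamma_E\,\rad(p^\pi,\rho_E)/\sqrt2\ge\sqrt L-\sqrt{\iota_E}.\]
Since $\rad(p^\pi,\rho_E)\le\sqrt{2/\CLB}$, this is \eqref{eq:cell} with $C=\CLB$ and $c=0$. Part (i) follows from \eqref{eq:average}.

\subsection{Stochastic outputs}

Part (ii) is trivial for $L<3$, so assume $L\ge3$. Let $m:=\lceil L\rceil$, $\eta:=1/m$ and $C:=\CS(\cM,\eps)$. A perturbation with $\|u\|_\infty\le\eps/(2H)$ leaves $x^\star$ $\eps$-optimal. Therefore
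\begin{equation}\label{eq:radmin}
\rad(x^\star,\rho^{\mathrm{cov}})\ge\frac{\eps}{2H\sqrt\varphi},
\end{equation}
and $C<\infty$. We may assume $C>0$.

By Lemma~\ref{lem:geometry}, there is $\rho^\circ\in\Omega$ with $\rad(x^\star,\rho^\circ)>1/(2\sqrt C)$. By symmetry and homogeneity, every $x\in\Omega$ with $\Delta(x)\le\eps$ then satisfies
\begin{equation}\label{eq:bounded}
|\ip{u}{x-x^\star}|\le4\eps\sqrt C\,\|u\|_{\rho^\circ}\quad\text{for all }u .
\end{equation}
Split $[0,\eps]$ into $m$ intervals of length $\eta\eps$. Take as remaining cells the events that $\Delta(\xh)$ falls in a given interval, and fix such a cell $E$ of positive probability.

\paragraph{An alternative to the average output}
Let $\bar x:=\bE[\xh\mid E]$ and $\rho:=(1-\eta)\rho_E+\eta\rho^\circ$. By Lemma~\ref{lem:geometry}, there is $u\in\Alt_{(1+\eta)\eps}(\bar x)$ with $\|u\|_\rho\le(1+3\eta)\sqrt{2/C}$. Thus some $q\in\Omega$ satisfies, on $E$,
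\[D:=\ip{u}{q-\bar x}>(1+\eta)\eps+\Delta(q)-\Delta(\bar x)\ge\max\big\{\eta\eps,\ \eps+\Delta(q)-\Delta(\xh)\big\}.\]
Let $X:=\ip{u}{q-\xh}/D$. Then $\bE[X\mid E]=1$. On $E$, we have $tu\in\Alt(\xh)$ whenever $t>0$ and $tX\ge1$. Apply \eqref{eq:bounded} to $\xh$ and $\bar x$, and use $\|u\|_{\rho^\circ}\le\|u\|_\rho/\sqrt\eta$. This gives, on $E$,
\[X\le1+8\sqrt2\,(1+3\eta)\,m^{3/2}\le24m^2 .\]

\paragraph{Choosing the scale of the alternative}
For $1\le j\le24m^3$, let
\[y_j:=j/m,\qquad F_j:=E\cap\{\lfloor mX\rfloor=j\},\qquad\beta_j:=\bP(F_j\mid E).\]
Then $\mu:=\sum_j\beta_jy_j\ge1-\eta\ge2/3$, and $\sum_jy_j/\mu\le864m^5$. When $\beta_j>0$, Lemma~\ref{lem:conditional}(a) applied to $F_j$ and $u/y_j$ gives
\[\sqrt{\bE[\|u\|_N^2\mid F_j]/2}\ge y_j\Big(\sqrt L-\sqrt{\iota_E}-\sqrt{\log(1/\beta_j)}\Big).\]
Multiply by $\beta_j$ and sum. Use Jensen's inequality on the left, and again on the right with weights $\beta_jy_j/\mu$. We obtain
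\[\sqrt{\bE[\|u\|_N^2\mid E]/2}\ge\mu\Big(\sqrt L-\sqrt{\iota_E}-\sqrt{\log(864m^5)}\Big).\]
By Lemma~\ref{lem:conditional}(b), the left-hand side is at most $\Gamma_E(1+3\eta)/\sqrt{(1-\eta)C}$. Since $(1-\eta)^{3/2}/(1+3\eta)\ge1-5\eta$, inequality \eqref{eq:cell} holds with
\[c=\sqrt{\log(864m^5)}+5/\sqrt L .\]
For $m\ge3$, we have $\log(864m^5)\le10\log(m+1)$ and $5/\sqrt L\le2.5\sqrt{\log(m+1)}$. Thus $c\le6\sqrt{\log(m+1)}$. Part (ii) follows from \eqref{eq:average} with $K=m+1\le L+2$. \qed

\section{Upper bounds}

\subsection{Standard tools}\label{app:tools}

When an algorithm collects a prescribed number of new samples at a triplet, it keeps the first ones it observes. These are i.i.d., independent across triplets, and independent of the past. For $\xi\sim\mathcal N(0,I_j)$, we use the Gaussian concentration inequality
\begin{equation}\label{eq:gauss}
\bP\big(\|\xi\|_2>\sqrt j+y\big)\le e^{-y^2/2}.
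\end{equation}

\paragraph{Waiting times}
Suppose that a fixed policy visits each of $j$ triplets with probability $\rho(z)\ge\rho_{\min}$, and that we need at most $t\rho(z)$ samples of each. Each waiting time has mean at most $t$ and variance at most $t/\rho_{\min}$. Bounding the largest deviation by the Euclidean norm of all deviations, the expected number of episodes is at most
\begin{equation}\label{eq:wait}
t+\sqrt{jt/\rho_{\min}} .
\end{equation}

\paragraph{The routine \textsc{Estimate}$(\kappa)$}
Play the uniform policy until each $z\in\cZ$ has $\lceil2\kappa^{-2}\log(2^{S+4}|\cZ|/\delta)\rceil$ new samples. This terminates almost surely in every MDP of $\MZ$. With probability at least $1-\delta/8$, all empirical rewards are $\kappa$-accurate and all empirical transition vectors are $\kappa$-accurate in $\ell_1$ norm. This follows from the Gaussian tail bound, Hoeffding's inequality, and a union bound over triplets and subsets of states.

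\paragraph{The routine \textsc{Fallback}}
Run \textsc{Estimate}$(1)$, and let $\beta:=1+\|\widehat r\|_\infty$. Then run \textsc{Estimate}$(\kappa)$ with $\kappa=\eps/(4H^2\beta)$, and return an optimal deterministic policy of the empirical MDP.

With probability at least $1-\delta/4$, the true mean rewards are bounded by $\beta$ and, by the simulation lemma, all values are estimated to within $H\kappa+H^2\beta\kappa\le\eps/2$. So the routine is $(\eps,\delta/4)$-PAC on $\MZ$. Let $\rho_{\min}$ be the smallest visitation probability of the uniform policy. By \eqref{eq:wait}, the expected duration is at most $(1+\eps^{-2})$ times a polynomial in $S$, $A$, $H$, $L$, $\|r\|_\infty$ and $1/\rho_{\min}$.

\subsection{Proof of Theorem~\ref{thm:tight}}\label{app:tight}

\paragraph{The MDP}
Fix $\eta\in(0,1/10)$ and an integer $d>8/\eta^2$. The action set $\cA$ is a finite $(\eta/2)$-net of the unit sphere of $\bR^d$ with $\cA=-\cA$. Fix $a_0\in\cA$ and an integer $G\ge A(\sqrt A+\sqrt d)^2/\eta^3$, and let $H:=G+2$. These choices depend only on $\eta$. Given $\delta$, set
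\[b:=\lceil2(1+\eta)L/d\rceil,\qquad k:=bd,\]
so that $e^{-k/2}\le\delta^{1+\eta}$. The states are $s_1$, the \emph{contexts} $j\in[b]$, and the \emph{leaves} $(j,i,\sigma)\in[b]\times[d]\times\{\pm1\}$. The transitions are as follows.
\begin{itemize}
\item At stage 1, every action leads to a uniformly random context.
\item At stage 2, action $a$ in context $j$ leads to the leaf $(j,i,\sigma)$ with probability $(1+\sigma a_i/2)/(2d)$.
\item Leaves are absorbing.
\end{itemize}
At stage 2, all mean rewards are $0$. At the other stages, $a_0$ has mean $0$ and all other actions have mean $-1$. Thus $V^\star_h=0$ on all reachable states, $B=0$, and $S=1+b+2k=O(L)$.

For $\ba=(a^1,\dots,a^b)\in\cA^b\subset\bR^k$, let $\pi_\ba$ play $a^j$ in context $j$ and $a_0$ elsewhere. Note that $\|\ba\|_2=\sqrt b$.

\paragraph{Its complexity}
Every policy visits each leaf with probability at least $1/(4k)$. So for $\eps<1/(4k)$, each policy in $\Pi^\eps$ agrees with some $\pi_\ba$ on reachable states.

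Compare $\pi_\ba$ with $\pi_{-\ba}$. Both have gap zero. At each of the last $G$ stages, their visitation probabilities at the leaf $(j,i,\sigma)$ differ by $|a_i^j|/(2k)$. Every policy gives total probability $1/k$ to the two leaves $(j,i,\pm1)$, so the two corresponding values of $1/\rho$ sum to at least $4k$. Hence
\begin{equation}\label{eq:clb}
\CLB\ge\frac{2G}{\eps^2}\sum_{j,i}\frac{(a_i^j)^2}{4k^2}\cdot4k=\frac{2G}{d\,\eps^2}.
\end{equation}

\paragraph{The algorithm}
Set
\[
\kappa:=\eps^{2/3},\qquad\eps_1:=\frac{(1-5\eta)\eps}{(1+\eta/2)^2},\qquad m:=\Big\lceil\frac{G}{8d\,\eps_1^2}\Big\rceil,\qquad\varsigma:=\sqrt{2G/m}\le4\sqrt d\,\eps_1 .
\]
Steps 2 and 3 use the policy that is uniform at stage 2 and plays $a_0$ elsewhere.
\begin{enumerate}
\item Run \textsc{Estimate}$(\kappa)$. If some estimate is farther than $\kappa$ from the corresponding parameter of $\cM$, go to Step 4.
\item Collect $m_2:=\lceil(\sqrt A+\sqrt d)^2/(\eta\eps)^2\rceil$ new rewards at each of the $bA$ triplets of stage 2. If the vector of empirical means has Euclidean norm above $\eta\eps\sqrt b$, go to Step 4.
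\item Repeat the following at most $\lceil L\rceil$ times. Collect $m$ new rewards for action $a_0$ at each leaf and each stage $h\ge3$. From their means, form $Y\in\bR^k$ with
\[Y_{j,i}:=\frac1\varsigma\sum_{h=3}^H\Big(\widehat r\big(h,(j,i,+1),a_0\big)-\widehat r\big(h,(j,i,-1),a_0\big)\Big).\]
If some $\ba\in\cA^b$ satisfies $\|Y-\sqrt d\,\ba\|_2\le\eta\sqrt k$, stop and return $\pi_\ba$.
\item Run \textsc{Fallback}.
\end{enumerate}

\paragraph{Correctness}
Let the true MDP be $\cM'=(p',r+u)\in\MZ$. In each repetition of Step~3, $Y\sim\mathcal N(\theta,I_k)$, where $\theta$ is defined like $Y$ with $u$ in place of $\widehat r$. We exclude the following events:
\begin{itemize}
\item the estimates of Step 1 are not $\kappa$-accurate, or \textsc{Fallback} errs;
\item the estimation error in Step 2 has norm above $(\sqrt{bA}+\sqrt k)/\sqrt{m_2}$, a quantity that is at most $\eta\eps\sqrt b$;
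\item the conclusion of Lemma~\ref{lem:sphere} fails in some repetition of Step 3.
\end{itemize}
By \eqref{eq:gauss} and Lemma~\ref{lem:sphere}, their total probability is at most $3\delta/8+(\lceil L\rceil+1)\delta^{1+\eta}$. This is at most $\delta$ when $\delta$ is small enough in terms of $\eta$.

Suppose that Step 1 is passed. Then all parameters of $\cM'$ are within $2\kappa$ of those of $\cM$. For small $\eps$, this has three consequences. First, the policy of Steps 2 and 3 reaches each required triplet with positive probability, so these steps terminate. Second, by backward induction, the optimal values of $\cM'$ and the values of every $\pi_\ba$ are at most $2H\kappa$ in absolute value. Since $4H\kappa<1$, no penalized action is optimal, so some $\pi_\ba$ is optimal in $\cM'$. Third, by the simulation lemma, the values of any $\pi_\ba$ in $\cM'$ and in $(p,r+u)$ differ by at most $H\cdot2\kappa\cdot2H\kappa\le\eta\eps/2$.

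Up to a term that does not depend on $\ba$, the value of $\pi_\ba$ in $(p,r+u)$ is
\[\frac1b\sum_{j=1}^bu(2,j,a^j)+\frac{\varsigma}{4k}\ip{\theta}{\ba}.\]
If Step 2 is passed, the stage-2 part of $u$ has norm at most $2\eta\eps\sqrt b$. The first term is then at most $2\eta\eps$ in absolute value for every $\ba$. If Step 3 returns $\pi_\ba$, Lemma~\ref{lem:sphere} applies to the unit vector $\ba/\sqrt b$. The gap of $\pi_\ba$ in $\cM'$ is therefore at most
\[
5\eta\eps+\frac{\varsigma\sqrt b}{4k}\Big(\|\theta\|_2-\ip{\theta}{\ba/\sqrt b}\Big)\le5\eta\eps+\frac{\varsigma}{4\sqrt d}(1+\eta/2)^2\le\eps .
\]

\paragraph{Sample complexity on $\cM$}
Here $\theta=0$. For $\xi\sim\mathcal N(0,I_d)$,
\[\bE\big(\|\xi\|_2-\sqrt d\big)^2\le\bE\big(\|\xi\|_2^2-d\big)^2/d=2.\]
The distance from $\xi$ to $\sqrt d\,\cA$ thus has root mean square at most $\sqrt2+\eta\sqrt d/2<\eta\sqrt d$. By the law of large numbers over the $b$ blocks of $Y$, a repetition of Step 3 succeeds with a probability $\omega_\delta$ that tends to $1$ as $\delta\to0$. This probability does not depend on $\eps$.

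Fix $\delta$ and let $\eps\to0$. By \eqref{eq:wait}, Step 1 takes $O(\eps^{-4/3})$ episodes in expectation, and Step 2 takes at most $bAm_2(1+o(1))$. Since $\cA=-\cA$, the sampling policy visits each leaf with probability $1/(2k)$. Each repetition of Step 3 therefore takes at most $2km(1+o(1))$ episodes in expectation, and the expected number of repetitions is at most $1/\omega_\delta$.

Step 4 is reached with probability at most $\delta+(1-\omega_\delta)^{\lceil L\rceil}$. It costs at most $P(L)/\eps^2$ episodes in expectation, where $P$ is a polynomial that depends only on $\eta$. By the choice of $G$,
\[
\limsup_{\eps\to0}\eps^2\,\bE_\cM[\tau]\le bG\Big(\eta+\frac{(1+\eta/2)^4}{4\omega_\delta(1-5\eta)^2}\Big)+P(L)\Big(\delta+(1-\omega_\delta)^{\lceil L\rceil}\Big).
\]
As $\delta\to0$, the last term vanishes and $bd/(2L)\to1+\eta$. With \eqref{eq:clb}, we obtain
\[
\limsup_{\delta\to0}\ \limsup_{\eps\to0}\frac{\bE_\cM[\tau]}{\CLB\,L}\le(1+\eta)\Big(\eta+\frac{(1+\eta/2)^4}{4(1-5\eta)^2}\Big).
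\]
The right-hand side is below $1/4+\gamma$ for small enough $\eta$. \qed

\subsection{Proof of Proposition~\ref{prop:attain}}\label{app:attain}

Let $\mathcal X$ be $\Omega$ for stochastic outputs and $\{p^\pi:\pi\in\Pi^D\}$ for deterministic outputs. Let $\psi(r',\rho)$ be the value of $\sup_{x\in\mathcal X}\rad(x,\rho)$ in the MDP $(p,r')$, and let $\Psi(r'):=\sup_{\rho\in\Omega}\psi(r',\rho)$. The target constant is $2/\Psi(r)^2$. Since $\rad$ is a distance to a fixed set of reward vectors,
\[|\psi(r',\rho)-\psi(r'',\rho)|\le\|r'-r''\|_\rho\le\|r'-r''\|_2 .\]
By \eqref{eq:radmin}, $\Psi\ge\eps/(2H\sqrt\varphi)$ everywhere. Let $\gamma:=L^{-1/8}$, and assume that $\delta$ is small enough for $\gamma\le1/8$. The algorithm has three steps.
\begin{enumerate}
\item Estimate $r$ by $\widehat r$, from $\lceil\sqrt L\rceil$ samples per triplet. By mixing a near-maximizer with $\rho^{\mathrm{cov}}$, choose $\rho\in\Omega$ with $\rho\ge\gamma/\varphi$ and $\psi(\widehat r,\rho)\ge(1-\gamma)\Psi(\widehat r)$. Set $t:=2(1+4\gamma)^2L/\Psi(\widehat r)^2$.
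\item Play a policy with distribution $\rho$ until each $z$ has $\lceil t\rho(z)\rceil$ new samples, with means $\widetilde r$. Let $\beta:=\sqrt{|\cZ|}+\sqrt{2\log(2/\delta)}$. If some $x\in\mathcal X$ has $\sqrt t\,\rad(x,\rho)>\beta$ in $(p,\widetilde r)$, return a corresponding policy.
\item Otherwise, estimate all rewards to within $\eps/(2H)$ with probability $1-\delta/2$, and return an empirically optimal deterministic policy.
\end{enumerate}
By \eqref{eq:gauss}, $\sqrt t\,\|\widetilde r-r\|_\rho\le\beta$ with probability at least $1-\delta/2$. The algorithm is therefore $(\eps,\delta)$-PAC.

Both $\|\widehat r-r\|_2$ and $\|\widetilde r-r\|_\rho$ are $o(\gamma)$ in probability. Hence, with probability tending to one,
\[\sqrt t\,\psi(\widetilde r,\rho)\ge(1+4\gamma)(1-2\gamma)\sqrt{2L}\ge(1+\gamma)\sqrt{2L}>\beta .\]
Step 3 costs $O(L)$ episodes in expectation when it is run, so it contributes $o(L)$. Step 1 also contributes $o(L)$. Since $t/L$ is bounded, \eqref{eq:wait} shows that Step 2 contributes at most $\bE[t]+o(L)$. By bounded convergence, $\bE[t]/L\to2/\Psi(r)^2$. The matching lower bound is Theorem~\ref{thm:exact}. \qed

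\end{document}
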